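\documentclass[11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{latexsym,amsfonts,amsmath,amssymb}

\def\RR{\mathbb{R}}
\def\II{\mathbb{I}}
\newcommand{\V}{{\cal V}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\Box$\par\bigskip}

\newtheorem{condition}{Condition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Impulse control of smooth flows without fixed costs:\\ sharp conditions for solvability and for finitely many impulses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\par\noindent\textbf{Abstract}.
We study finite horizon impulse control of a smooth flow in $\RR^n$, with functional constraints satisfying the Slater condition. An impulse of size $s$ shifts the state along one of a compact family of smooth vector fields, which need not commute. In the objective it costs a positive amount per unit of size, plus a concave function $c(s)$. No fixed cost is assumed: impulses may accumulate in any order, and the process continues afterwards. Put $k(s)=c(s)-sc'(s)$. We prove that, for each $\varepsilon>0$, an optimal strategy applies at most $C/\varepsilon$ impulses with $k(s)\ge\varepsilon s^2$. All problems of this class with a given $c$ are solvable if and only if $k(s)$ is not $O(s^3)$ as $s\to0$. All of them have an optimal strategy with finitely many impulses if and only if $k(s)$ is not $o(s^2)$. If $k(s)=o(s^2)$, any countable linear order can be forced to appear among the optimal impulses. The associated linear program has the same value as the control problem.

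\section{Introduction}

Much of the theory of impulse control assumes that every impulse costs at least a fixed positive amount. This is so in the dynamic programming approach \cite{Barles,BL} and in the work on aggregated occupation measures \cite{PZ2}. The assumption keeps the number of impulses finite, which is also the setting of the impulse maximum principle, see \cite{CHK}. At the other extreme, the cost is proportional to the size of the impulse. One then passes to controls given by measures \cite{BR,Claeys,MR}, and an optimal measure need not consist of impulses at all, although it can be chosen so in certain linear problems \cite{Neustadt}. Between these extremes lie the costs with economies of scale but without a fixed charge, such as $\log(1+s)$.

Piunovskiy and Zhang \cite{PZ1} dispensed with the fixed cost. For a flow in a Borel space, they proved that the constrained problem is solvable and equivalent to a linear program, allowing simultaneous and accumulating impulses. Their criterion, however, counts the cost only up to the first accumulation point. If arbitrarily cheap impulses are available, the controller can stop the clock at time zero almost for free. Continuation beyond an accumulation (Zeno) point has been considered for hybrid systems \cite{Ames}, and in \cite{CGPT} accumulation is removed by adding a penalty. We ask what happens when the cost is counted over the whole horizon and no penalty is added. Does an optimal strategy made of impulses exist, and do its impulses accumulate?

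We answer both questions for smooth flows in $\RR^n$ over a finite horizon, under the Slater condition. An impulse of size $s$ is a shift along a smooth vector field. In the objective it costs a positive, state-dependent amount per unit of size, plus a concave function $c(s)$. The answers depend on
\[
k(s):=c(s)-sc'(s),
\]
the fixed part of the affine cost that is tangent to $c$ at $s$. Our first contribution is the estimate
\begin{equation}\label{intro}
\#\{i:~k(s_i)\ge\varepsilon s_i^2\}\le C/\varepsilon\qquad\mbox{for all }\varepsilon>0
\end{equation}
for the sizes $s_i$ of the impulses of any optimal strategy. Without constraints, $C$ depends only on the dimension, the horizon and the bounds on the smooth data, and not on $c$. No commutativity or controllability is needed, and the directions of the impulses form an arbitrary compact set.

The second contribution is the following classification, as $s\to0$.
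\begin{itemize}
\item If $k(s)$ is not $o(s^2)$, optimal strategies exist, and each of them applies finitely many impulses.
\item If $k(s)$ is $o(s^2)$ but not $O(s^3)$, optimal strategies exist, but they may need infinitely many impulses. These may have to include a family ordered like the rational numbers, so that even transfinite continuation past accumulation points is not enough.
\item If $k(s)=O(s^3)$, there is a one-dimensional problem with no optimal strategy.
\end{itemize}
For $c(s)=s-s^p$ near zero, the three cases are $1<p\le2$, $2<p<3$ and $p\ge3$. In all three, the problem has the same value as a linear program in which the measure counting the impulses may be infinite.

The closest results known to us concern variational problems without nonlinear dynamics. The condition $c(s)/s\to\infty$ is the classical way to make a minimizing measure atomic, see \cite{BB}. When $c$ has a finite slope at zero, quadratic concavity assumptions have been shown to give finitely many atoms in a regression problem \cite{PP}, and finitely many jumps in a one-dimensional denoising problem \cite{Giga}. These are precedents for the first case above. We have not found (\ref{intro}), the cubic threshold or the converse statements in the literature.

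The proofs borrow several known devices. Giving an impulse a duration in an auxiliary time is standard \cite{BR,MR}, and second variations with respect to durations were studied in \cite{AG}. The matrix of such a variation can be factorized by the Riccati recursion of Kalman filtering \cite{KSH}. We obtain (\ref{intro}) by computing one determinant twice, with the impulses ordered by time and by size. A related use of determinants appears in \cite{SKKS}.

Section \ref{secP} describes the model. The estimates are derived in Section \ref{secE} and applied to the constrained problem and the linear program in Section \ref{secO}. Section \ref{secS} shows that the conditions cannot be weakened, and Section \ref{secC} concludes. A lemma on matrices is proved in the appendix.

\section{Problem Statement}\label{secP}

We write $\II\{\cdot\}$ for indicators and $\delta_a$ for Dirac measures. The model has the following primitives.
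\begin{itemize}
\item The state space is $\RR^n$, the initial state is $x_0$, and the horizon is $T\in(0,\infty)$.
\item Without impulses, the state follows the flow $\phi$ of a vector field $f$.
\item An impulse has a size $s>0$ and a direction $a$ in a compact metric space $\bf A$. It moves $x$ to $l(x,s,a)$, the value at time $s$ of the solution to $\dot y=g(y,a)$, $y(0)=x$. Translations $x+sa$ and proportional reductions $e^{-s}x$ are typical examples.
\item For $j=0,1,\dots,J$, where $J\ge0$, there are a gradual cost rate $C^g_j(x)$, a terminal cost $\Phi_j(x)$ and an impulse cost
\[
C^I_j(x,s,a):=c_j(s)+\int_0^s q_j(l(x,r,a),a)\,dr.
\]
\end{itemize}

\begin{condition}\label{C1}
There is a constant $M\ge1$ for which the following hold.
\begin{itemize}
\item[(a)] The functions $f,g,C^g_j,q_j,\Phi_j$ are continuous, and differentiable in $x$. They and their $x$-derivatives are bounded by $M$, and the derivatives are $M$-Lipschitz in $x$.
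\item[(b)] $C^g_j,q_j,\Phi_j\ge0$, and $q_0\ge1/M$.
\item[(c)] Each $c_j:[0,\infty)\to[0,\infty)$ is concave, and $c_j(0)=0$.
\end{itemize}
\end{condition}
A fixed cost $c_j(0+)>0$ is allowed but not required. We denote the right derivative by $c_j'$, and put $k_j(s):=c_j(s)-sc'_j(s)\ge0$ for $s>0$.

To describe accumulating impulses, we let an impulse of size $s$ last $s$ units of an auxiliary time, during which the real clock is stopped.

\begin{definition}\label{D1}
A plan $\sigma$ consists of a number $L<\infty$, an at most countable family of disjoint nonempty open intervals $I_i\subseteq(0,L)$, and directions $a_i\in{\bf A}$, such that $L=T+\sum_is_i$, where $s_i$ is the length of $I_i$. The set $I_*:=[0,L]\setminus\bigcup_iI_i$ is called the free part. The trajectory of $\sigma$ is the absolutely continuous solution to
\[
y(0)=x_0,\qquad \dot y=g(y,a_i)\mbox{ on }I_i,\qquad \dot y=f(y)\mbox{ a.e. on }I_*.
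\]
The costs of $\sigma$ are
\[
\V_j(\sigma):=\Phi_j(y(L))+\int_{I_*}C_j^g(y(\tau))\,d\tau+\sum_i\left(\int_{I_i}q_j(y(\tau),a_i)\,d\tau+c_j(s_i)\right).
\]
A plan is finite if it has finitely many intervals, and empty if it has none.
\end{definition}
The real time $t(\tau)$ is the Lebesgue measure of $I_*\cap[0,\tau]$. Adjacent intervals represent simultaneous impulses, and the finite plans are the usual impulse controls. In general, the chronological order of the impulses can be any countable linear order.

\begin{definition}
A strategy $\pi$ is a probability distribution on finitely many plans, and $\V_j(\pi)$ is the mean of $\V_j$. The plans with positive probability are said to be used by $\pi$.
\end{definition}
More general randomization gives no further finite cost vectors, because the mean of an integrable random vector lies in the convex hull of its range. Our problem is
\begin{equation}\label{P}
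\mbox{Minimize }\V_0(\pi)\quad\mbox{subject to}\quad\V_j(\pi)\le d_j,~j=1,\dots,J.
\end{equation}
Its optimal value is denoted by $v^*$.

\begin{condition}\label{C2}
There is a strategy $\bar\pi$ with $\V_0(\bar\pi)<\infty$ and $\V_j(\bar\pi)<d_j$ for $j=1,\dots,J$.
\end{condition}
We put $\Lambda:=\V_0(\bar\pi)/\min_{j\ge1}(d_j-\V_j(\bar\pi))$. For $J=0$ the condition holds automatically, and $\Lambda:=0$.

\section{Estimates for the sizes of impulses}\label{secE}

In this section Condition \ref{C1} holds, $J=0$, and the index $j$ is omitted. The letter $C$ denotes constants that depend only on $n,T,M$ and may change from line to line.

For $s>0$ and $v\ge0$, let
\[
E(s,v):=c(s)+c'(s)(v-s)-c(v)\ge0.
\]
Then $E(s,0)=k(s)$. For $v\ge s$ we have $E(s,v)=\int_s^v(c'(s)-c'(t))\,dt$, so that
\begin{equation}\label{mon}
E(s,v)\ge E(r,u)\qquad\mbox{if }0<s\le r\le u\le v.
\end{equation}
Hence the limit $\psi(u):=\lim_{r\downarrow0}E(r,u)\in[0,\infty]$ exists. Moreover,
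\begin{equation}\label{kpsi}
k(u)\le u\,(c'(0+)-c'(u))\le\psi(2u)\qquad\mbox{if }c(0+)=0.
\end{equation}

\subsection{Resizing impulses}

Select $N$ impulses of a plan $\sigma$, not necessarily consecutive, and number them $1,\dots,N$ chronologically. For $\xi\in\RR^N$ with $\xi_i\ge-s_i$, let $\sigma+\xi$ be the plan in which their sizes are $s_i+\xi_i$. Impulses of size zero are deleted. The order, the directions and the real moments of the impulses are kept.

\begin{definition}
A plan $\sigma$ is balanced if its cost exceeds neither that of the empty plan nor that of any plan $\sigma+\xi$, for any finite selection of impulses.
\end{definition}
An optimal plan is balanced. So is a plan that is optimal among those with at most $m$ impulses. The empty plan costs at most $M(T+1)$, and therefore every balanced plan satisfies
\[
\sum_is_i\le S:=M^2(T+1).
\]

\begin{lemma}\label{L1}
Let $D:=2n+2$, and select $N$ impulses of a balanced plan. There are vectors $\alpha_i,\beta_i\in\RR^D$ of norm at most $C$ with the following properties. The symmetric matrix $G$ given by
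\begin{equation}\label{G}
G_{ij}=\ip{\alpha_i}{\beta_j},\qquad 1\le i\le j\le N,
\end{equation}
is positive semidefinite. If $\xi_i\ge-s_i$ for all $i$ and $\|\xi\|_1:=\sum_i|\xi_i|\le2S$, then
\begin{equation}\label{key}
\sum_{i=1}^NE(s_i,s_i+\xi_i)\le\ip{\xi}{G\xi}+C\|\xi\|_1^3\;\II\{\xi_i>s_i\mbox{ for some }i\}.
\end{equation}
\end{lemma}

\begin{proof}
Add to the state a coordinate that accumulates the rates $C^g$ and $q$, and add this coordinate to the terminal cost. We keep the notation $y,f,g,\Phi$ for the extended objects on $\RR^{n+1}$. Then $\V(\sigma)=\Phi(y(L))+\sum_ic(s_i)$. The vector fields are bounded, and their Jacobians and $\nabla\Phi$ are bounded and Lipschitz. Write the equation of the trajectory as $\dot y=F(\tau,y)$, and define $p$ by
\[
\dot p=-F_y(\tau,y)^\top p,\qquad p(L)=\nabla\Phi(y(L)).
\]
Since $L\le T+S$, we have $|p|\le C$. Let $\tau_i$ be the right endpoint of $I_i$, and put
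\[
u_i:=g(y(\tau_i),a_i),\quad b_i:=g_y(y(\tau_i),a_i)^\top p(\tau_i),\quad H_i:=\ip{p(\tau_i)}{u_i},\quad\alpha_i:=(u_i,b_i).
\]

By the group property of the flow of $g(\cdot,a_i)$, the final state of $\sigma+\xi$ can be obtained as follows. Insert an interval of length $|\xi_i|$ at each $\tau_i$. This gives a time axis $[0,L']$ with $L'\le T+3S$. Let $z(0)=y(0)$. Let $z$ solve the original equation at the original times, and $\dot z=\pm g(z,a_i)$ on the $i$th inserted interval, where $\pm$ is the sign of $\xi_i$. Then $z(L')$ is the final state of $\sigma+\xi$.

Transfer $y$ and $p$ to $[0,L']$ by keeping them constant on the inserted intervals, and let $\Delta:=z-y$. Define $W=(w,\tilde w)$ by $W(0)=0$, $\dot W=\pm(u_i,b_i)$ on the $i$th inserted interval, and $\dot W=0$ elsewhere. Almost everywhere, $|\dot\Delta-\dot w|\le C|\Delta|$. Gronwall's inequality gives
\begin{equation}\label{gr}
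\sup|\Delta-w|+\|\dot\Delta-\dot w\|_{L^2}\le C\|w\|_{L^2}.
\end{equation}
The derivative of $\ip p\Delta$ is at most $C|\Delta|^2$ at the original times. On the $i$th inserted interval it is at most $\pm H_i+\ip{\dot{\tilde w}}{\Delta}+C|\Delta|^2$. Thus
\[
\Phi(z(L'))-\Phi(y(L'))\le\sum_iH_i\xi_i+\int_0^{L'}\ip{\dot{\tilde w}}{\Delta}\,d\tau+C\left(|\Delta(L')|^2+\|\Delta\|^2_{L^2}\right).
\]
Write $\Delta=w+(\Delta-w)$, integrate $\ip{\dot{\tilde w}}{\Delta-w}$ by parts, and apply (\ref{gr}). We obtain, with a constant $K=K(n,T,M)$,
\begin{equation}\label{exp}
\Phi(z(L'))-\Phi(y(L'))\le\sum_iH_i\xi_i+\int_0^{L'}\ip{\dot{\tilde w}}{w}\,d\tau+K\left(|W(L')|^2+\|W\|_{L^2}^2\right).
\end{equation}
The integral in (\ref{exp}) equals $\sum_{i<j}\xi_i\xi_j\ip{u_i}{b_j}+\frac12\sum_i\xi_i^2\ip{u_i}{b_i}$.

Let $W_m:=\sum_{i\le m}\xi_i\alpha_i$, $\tau_{N+1}:=L+1$ and $\omega_m:=\tau_{m+1}-\tau_m+s_m$. By convexity on each inserted interval,
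\[
|W(L')|^2+\|W\|^2_{L^2}\le\sum_{m=1}^N\omega_m|W_m|^2+\frac12\sum_{m=1}^N|\xi_m|\left(|W_{m-1}|^2+|W_m|^2\right).
\]
The last term is always at most $C\|\xi\|_1^3$. If $|\xi_m|\le s_m$ for all $m$, it is also at most $\sum_m\omega_m|W_m|^2$, because $s_{m+1}\le\tau_{m+1}-\tau_m$. Put
\[
\beta_j:=\tfrac12(b_j,0)+2K\Big(\sum_{m\ge j}\omega_m\Big)\alpha_j.
\]
These vectors are bounded, since $\sum_m\omega_m\le T+1+2S$. With this choice, $\ip\xi{G\xi}$ is the integral in (\ref{exp}) plus $2K\sum_m\omega_m|W_m|^2$. Adding the concave costs, we get
\[
0\le\V(\sigma+\xi)-\V(\sigma)\le\sum_i(H_i+c'(s_i))\xi_i-\sum_iE(s_i,s_i+\xi_i)+\ip\xi{G\xi}+C\|\xi\|_1^3\,\II\{\xi_i>s_i\mbox{ for some }i\}.
\]
This holds for all $\xi$ near zero, and $E\ge0$. Hence the linear term vanishes and $G$ is positive semidefinite. What remains is (\ref{key}).
\end{proof}

A positive semidefinite matrix of the form (\ref{G}) can have full rank. Nevertheless, it obeys the following bounds, which are proved in the appendix.

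\begin{lemma}\label{L2}
Let $G$ be a positive semidefinite matrix of the form (\ref{G}), with $\alpha_i,\beta_i\in\RR^D$. Suppose that the vectors $\gamma_i:=\alpha_i+\beta_i$ satisfy $|\gamma_i|\le\Gamma$, where $\Gamma>0$.
\begin{itemize}
\item[(a)] For each $\varepsilon>0$, $\log\det(I+G/\varepsilon)\le\Gamma\sqrt{DN/\varepsilon}$.
\item[(b)] There are $\theta_1,\dots,\theta_N\ge0$ with $\sum_m\theta_m\le D$ such that
$\ip\xi{G\xi}\le\sum_m\theta_m\big|\sum_{i\le m}\xi_i\gamma_i\big|^2$ for all $\xi\in\RR^N$.
\end{itemize}
\end{lemma}

\subsection{Counting impulses}

\begin{theorem}\label{T1}
Suppose Condition \ref{C1} holds with $J=0$. Every balanced plan has the following properties.
\begin{itemize}
\item[(a)] $\#\{i:~k(s_i)\ge\varepsilon s_i^2\}\le C/\varepsilon$ for each $\varepsilon>0$.
\item[(b)] If $0<r\le u$ and $E(r,u)>0$, then $\sum_{i:\,s_i\le r}s_i\le C\left(u+u^3/E(r,u)\right)$.
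\item[(c)] If $\limsup_{s\downarrow0}k(s)/s^2>0$, then the plan is finite.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Select any $N$ impulses with $k(s_i)\ge\varepsilon s_i^2$, and take $G$ from Lemma \ref{L1}. Apply Gaussian elimination to the positive definite matrix $G+\varepsilon I$, taking the indices in the order of nonincreasing size. The pivot at index $i$ is the minimum of $\ip\xi{G\xi}+\varepsilon|\xi|^2$ over the vectors with $\xi_i=-1$ that vanish at the indices eliminated after $i$.

Suppose that this pivot is less than $2\varepsilon$. Then the minimizer satisfies
\[
\ip\xi{G\xi}+\varepsilon\sum_{j\ne i}\xi_j^2<\varepsilon.
\]
In particular $|\xi_j|\le1$ for all $j$. Since $\xi_j\ne0$ only if $s_j\ge s_i$, we have $|s_i\xi_j|\le s_j$ for all $j$. So (\ref{key}) applies to $s_i\xi$ without the cubic term, and
\[
k(s_i)=E(s_i,0)\le s_i^2\ip\xi{G\xi}<\varepsilon s_i^2.
\]
This is a contradiction. Hence every pivot is at least $2\varepsilon$, and $\det(I+G/\varepsilon)\ge2^N$. Lemma \ref{L2}(a) now gives $N\le D\Gamma^2/(\varepsilon\log^22)$, where $\Gamma\le C$.

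(b) Select finitely many impulses of size at most $r$, and let $\mu\le S$ be their total size. It suffices to bound $\mu$, and we may assume that $\mu\ge2(D+2)u$. Going through the selected impulses chronologically, form consecutive groups with total sizes in $[(D+1)u,(D+2)u)$, until less than $(D+1)u$ is left. There are at least $\mu/(2(D+2)u)$ groups. In the notation of Lemma \ref{L2}(b), some group $B$ therefore satisfies $\sum_{m\in B}\theta_m\le Cu/\mu$.

By Carath\'eodory's theorem, there are numbers $s_i'\ge0$, $i\in B$, at most $D+1$ of them nonzero, such that
\[
\sum_{i\in B}s_i'=\sum_{i\in B}s_i,\qquad\sum_{i\in B}s_i'\gamma_i=\sum_{i\in B}s_i\gamma_i.
\]
One of them is at least $u$. Put $\xi_i:=s_i'-s_i$ on $B$ and $\xi_i:=0$ elsewhere. Then $\|\xi\|_1\le\min\{2S,Cu\}$. The sums $\sum_{i\le m}\xi_i\gamma_i$ vanish for $m\notin B$, and have norm at most $Cu$ for $m\in B$. By (\ref{mon}), (\ref{key}) and Lemma \ref{L2}(b),
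\[
E(r,u)\le Cu^3/\mu+Cu^3\le Cu^3/\mu.
\]

(c) If $c(0+)>0$, the plan is finite because its cost is finite. Let $c(0+)=0$. By (\ref{kpsi}), there is $\kappa>0$ such that $\psi(u)>\kappa u^2$ for some arbitrarily small values of $u$.

Suppose that the plan is infinite, so that it has arbitrarily small impulses. Fix $N$ and $\bar u>0$. Choose impulses $i_1,\dots,i_N$ recursively, starting from any one. Given $i_m$, take $u_m\le\min\{s_{i_m},\bar u\}$ with $\psi(u_m)>\kappa u_m^2$. Then take $i_{m+1}$ with $s_{i_{m+1}}<u_m$ and $E(s_{i_{m+1}},u_m)\ge\kappa u_m^2$.

Apply Lemma \ref{L1} to these impulses. For $m<m'$, let $\xi$ transfer the amount $u_m$ from impulse $i_m$ to impulse $i_{m'}$. By (\ref{mon}), the left-hand side of (\ref{key}) is at least $\kappa u_m^2$. Dividing by $u_m^2$, we see that any two selected impulses, with chronological numbers $i<j$, satisfy
\[
\kappa\le G_{ii}+G_{jj}-2G_{ij}+C\bar u=\ip{\alpha_i}{\beta_i-\beta_j}+\ip{\alpha_j-\alpha_i}{\beta_j}+C\bar u.
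\]
Take $\bar u$ so small that the last term is at most $\kappa/2$. Then the $N$ points $(\alpha_i,\beta_i)$ lie in a ball of radius $C$ in $\RR^{2D}$, at mutual distances at least $\kappa/C$. This is impossible for large $N$.
\end{proof}

\section{Optimality results}\label{secO}

\subsection{The constrained problem}

We return to an arbitrary $J$.

\begin{lemma}\label{L3}
Suppose Condition \ref{C1} holds.
\begin{itemize}
\item[(a)] For each plan $\sigma$, there are finite plans $\sigma^m$ with $\V_j(\sigma^m)\to\V_j(\sigma)$ for all $j$.
\item[(b)] Let the plans $\sigma^m$ have uniformly bounded total sizes and satisfy
\begin{equation}\label{tight}
\lim_{r\downarrow0}\;\sup_m\sum_{i:\,s_i^m\le r}s_i^m=0.
\end{equation}
Then there are a subsequence and a plan $\sigma$ such that $\V_j(\sigma)\le\liminf_m\V_j(\sigma^m)$ along it, for all $j$. If each $\sigma^m$ has at most $N$ impulses, so does $\sigma$.
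\end{itemize}
\end{lemma}

\begin{proof}
Include the integrals of $C^g_j$ and $q_j$ in the state, and write the equation of a plan as $\dot y=F(\tau,y)$, with $F=0$ for $\tau>L$.

(a) Keep only the $m$ largest impulses. Up to a change of time, this replaces $F$ by zero on a set whose measure tends to zero. The final states converge by Gronwall's inequality, and the sums of $c_j(s_i)$ converge monotonically.

(b) Number the impulses of each $\sigma^m$ by nonincreasing size, adding empty intervals if necessary. Along a diagonal subsequence, the numbers $L^m$, the endpoints of each $I^m_i$ and each $a_i^m$ converge. The limiting open intervals are disjoint. If $S'$ bounds the total sizes, then $s_i^m\le S'/i$. By (\ref{tight}), $\sup_m\sum_{i>N}s_i^m\to0$ as $N\to\infty$. Hence $\lim_mL^m=T+\sum_is_i$, and the nonempty limiting intervals define a plan $\sigma$, with trajectory $y$.

The same tail bound and the continuity of the data give $\int|F^m(\tau,y(\tau))-F(\tau,y(\tau))|\,d\tau\to0$. By Gronwall's inequality, the final states converge. Finally, $c_j$ is nonnegative and lower semicontinuous, so Fatou's lemma applies to $\sum_ic_j(s^m_i)$.
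\end{proof}

\begin{theorem}\label{T2}
Suppose Conditions \ref{C1} and \ref{C2} hold.
\begin{itemize}
\item[(a)] The value of problem (\ref{P}) does not change if only finite plans may be used.
\item[(b)] If $\limsup_{s\downarrow0}k_0(s)/s^3=\infty$, then there is an optimal strategy that uses at most $J+1$ plans.
\item[(c)] There is $C=C(n,T,M,\Lambda)$ such that every plan used by an optimal strategy satisfies $\sum_is_i\le C$ and
\[
\#\{i:~k_0(s_i)\ge\varepsilon s_i^2\}\le C/\varepsilon\qquad\mbox{for all }\varepsilon>0.
\]
\item[(d)] If $\limsup_{s\downarrow0}k_0(s)/s^2>0$, then optimal strategies exist, and they use only finite plans.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Mix a feasible strategy of finite cost with $\bar\pi$, giving $\bar\pi$ a small weight. The constraints become strict, and Lemma \ref{L3}(a) applies.

(c) The finite cost vectors of strategies form a convex set. By Condition \ref{C2} and the Lagrange multiplier theorem \cite[Sect.~8.3]{Luenberger}, there are $\lambda_1,\dots,\lambda_J\ge0$ such that
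\begin{equation}\label{lag}
v^*=\inf_\sigma\V_\lambda(\sigma)-\sum_{j\ge1}\lambda_jd_j,\qquad\V_\lambda:=\V_0+\sum_{j\ge1}\lambda_j\V_j,
\end{equation}
where the infimum is over the plans with finite costs. Testing with $\bar\pi$ and using $v^*\ge0$ gives $\sum_j\lambda_j\le\Lambda$. So the single criterion $\V_\lambda$ satisfies Condition \ref{C1} with the constant $(1+\Lambda)M$ and with $c=c_0+\sum_j\lambda_jc_j$. The functions $k$ and $E$ of this $c$ dominate the functions $k_0$ and $E_0$ of $c_0$.

By (\ref{lag}), every plan used by an optimal strategy attains the infimum. It is therefore balanced for $\V_\lambda$, and Theorem \ref{T1}(a) gives (c).

(b) We use two observations. First, a feasible strategy of finite cost can be replaced by a feasible one that is no worse and uses at most $J+1$ of its plans. Indeed, take a basic optimal solution of the finite linear program for the weights.

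Second, consider a sequence of feasible strategies with $J+1$ plans each, with bounded $\V_0$ and convergent weights. Discard the plans whose weights tend to zero. Suppose that Lemma \ref{L3}(b) applies to each remaining sequence of plans. Since all costs are nonnegative, the limiting plans and weights then form a feasible strategy. Its cost is at most the upper limit of the costs.

Let $(P_m)$ be problem (\ref{P}) restricted to plans with at most $m$ impulses, and let $v_m$ be its value. By (a), $v_m\downarrow v^*$. By Lemma \ref{L3}(a), one strategy satisfies Condition \ref{C2} in all the problems $(P_m)$ with large $m$. Each of them has an optimal strategy $\pi^m$ using at most $J+1$ plans. To see this, apply the two observations to a minimizing sequence. The remaining plans have bounded $\V_0$, hence bounded total sizes, and (\ref{tight}) holds because the number of impulses is bounded.

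The argument for (c) also applies to $(P_m)$. It shows that the plans used by $\pi^m$ are balanced for criteria $\V_{\lambda^m}$, with multipliers bounded uniformly in $m$. Their total sizes and their costs $\V_0$ are thus uniformly bounded. We check (\ref{tight}) for these plans. If $c_0(0+)>0$, their numbers of impulses are uniformly bounded, and (\ref{tight}) follows. If $c_0(0+)=0$, then Theorem \ref{T1}(b) and (\ref{kpsi}) show that the limit in (\ref{tight}) is at most
\[
C'\left(u+u^3/k_0(u)\right)
\]
whenever $k_0(u)>0$, with $C'$ independent of $u$. By assumption, this can be made arbitrarily small. The second observation, applied to a subsequence of $\pi^m$, gives a feasible strategy of cost at most $v^*$.

(d) Existence follows from (b). Finiteness follows from the proof of (c) and Theorem \ref{T1}(c).
\end{proof}

\begin{remark}
Suppose that $k_0(s)\ge\kappa s^p$ for $0<s\le C$, with $C$ as in Theorem \ref{T2}(c), and consider a plan used by an optimal strategy. If $p=2$, as for $c_0(s)=\log(1+s)$ or $1-e^{-s}$, the plan has at most $C/\kappa$ impulses. If $p>2$, its $m$th largest impulse has size at most $(C/(\kappa m))^{1/(p-2)}$. If $p=0$, which is the case of a fixed cost $\kappa$, the plan has at most $2C\kappa^{-1/3}$ impulses: count those smaller and larger than $\kappa^{1/3}$ separately.
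\end{remark}

\subsection{The linear program}

The following program is of the type considered in \cite{Claeys,PZ2}. Its variables are finite measures $\eta$ on $[0,T]\times\RR^n$ and $\eta_T$ on $\RR^n$, and a measure $\nu(dt\times dx\times ds\times da)$ on $[0,T]\times\RR^n\times(0,\infty)\times{\bf A}$ with $\int s\,d\nu<\infty$. The total mass of $\nu$ may be infinite. With ${\cal L}_j:=\int\Phi_j\,d\eta_T+\int C_j^g\,d\eta+\int C_j^I\,d\nu$, it reads
\begin{eqnarray}\label{LP}
\mbox{Minimize}&&{\cal L}_0\\
\mbox{subject to}&&{\cal L}_j\le d_j,~j=1,\dots,J;\nonumber\\
&&\int w(T,x)\,d\eta_T=w(0,x_0)+\int\left(\partial_tw+\ip{\nabla_xw}{f}\right)d\eta+\int\left(w(t,l(x,s,a))-w(t,x)\right)d\nu,\nonumber
\end{eqnarray}
where $w$ ranges over the bounded $C^1$ functions with bounded derivatives.

\begin{proposition}\label{PLP}
Suppose Conditions \ref{C1} and \ref{C2} hold. Then the value of (\ref{LP}) is $v^*$. It is attained under the assumption of Theorem \ref{T2}(b), and attained with a finite measure $\nu$ under that of Theorem \ref{T2}(d).
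\end{proposition}

\begin{proof}
Given a plan, let $\eta$ be the image of the Lebesgue measure on $I_*$ under $(t(\cdot),y(\cdot))$, and let $\eta_T:=\delta_{y(L)}$. Let $\nu$ have a unit atom at the moment, starting state, size and direction of each impulse. The equality in (\ref{LP}) is the chain rule for $w(t(\tau),y(\tau))$, and ${\cal L}_j=\V_j$. By averaging, the same is true for strategies. It remains to prove that ${\cal L}_0\ge v^*$ for all feasible measures. We use the standard smoothing of the value function, cf.~\cite{FV}.

Take $\lambda$ from (\ref{lag}), and let $C^g,C^I,\Phi$ be the cost functions of $\V_\lambda$. For $0\le\theta\le T+1$, let $U(\theta,x)$ be the infimum of $\V_\lambda$ over the finite plans with horizon $\theta$ and initial state $x$. By Lemma \ref{L3}(a), $U(T,x_0)=v^*+\sum_j\lambda_jd_j$. The function $U$ is bounded, and only plans of uniformly bounded total size matter in its definition. We may use one plan from two initial states, and lengthen or shorten its free part. So $U$ is Lipschitz, by Gronwall's inequality. Also, $U(0,\cdot)\le\Phi$, and concatenation of plans gives, for $0\le h\le\theta$,
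\[
U(\theta,x)\le C^I(x,s,a)+U(\theta,l(x,s,a)),\qquad U(\theta,x)\le\int_0^hC^g(\phi(x,r))\,dr+U(\theta-h,\phi(x,h)).
\]

For $0<\varepsilon<1$, let $w(t,x)$ be the average of $U(T-t+e,x-z)$ with respect to a smooth probability density supported in $\{0<e<\varepsilon,~|z|<\varepsilon\}$. We have $|l(x-z,s,a)-l(x,s,a)+z|\le|z|(e^{Ms}-1)$, and likewise for $\phi$. Averaging the inequalities above, we find a constant $C'$ independent of $\varepsilon$ such that
\[
\partial_tw+\ip{\nabla_xw}f+C^g\ge-C'\varepsilon,\qquad w(t,l(x,s,a))-w(t,x)+C^I(x,s,a)\ge-C'\varepsilon s.
\]
For large $s$, the second inequality holds simply because $U$ is bounded and $C^I\ge s/M$. Moreover, $w(T,\cdot)\le\Phi+C'\varepsilon$ and $w(0,x_0)\ge U(T,x_0)-C'\varepsilon$. Substitute $w$ in (\ref{LP}) and let $\varepsilon\to0$. This gives ${\cal L}_0+\sum_j\lambda_j{\cal L}_j\ge U(T,x_0)$, and hence ${\cal L}_0\ge v^*$.
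\end{proof}

\section{Sharpness of the conditions}\label{secS}

The examples below have $n=1$, $J=0$, $T=1$ and $x_0=0$. Their vector fields do not depend on $x$, and their trajectories stay in $[-1,\infty)$. The functions $C^g,q,\Phi$ are polynomials in $x$, with $C^g,\Phi\ge0$ and $q\ge1$ for $x\ge-2$. A plan whose total size exceeds the cost of the empty plan is worse than the empty plan. All other plans stay in a bounded interval. To meet Condition \ref{C1}, compose $C^g,q,\Phi$ with a smooth compactly supported function of $x$ that takes values in $[-2,\infty)$ and is the identity on that interval. This changes neither the value nor the optimal plans.

Let $c$ satisfy Condition \ref{C1}(c), with $k(s)=o(s^2)$. Since $(c(s)/s)'=-k(s)/s^2$ almost everywhere, the limit $b:=\lim_{s\downarrow0}c(s)/s$ is finite, and
\begin{equation}\label{psi}
\psi(s)=bs-c(s)=s\int_0^s\frac{k(t)}{t^2}\,dt.
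\end{equation}
With $\psi(0):=0$, this function is convex, nondecreasing and superadditive. It satisfies $\psi(s)\le bs$ and $\psi(s)=o(s^2)$.

\begin{proposition}\label{E1}
If $k(s)=O(s^3)$ as $s\downarrow0$, then there is a problem with $c_0=c$ that satisfies Conditions \ref{C1} and \ref{C2} and has no optimal strategy.
\end{proposition}

\begin{proof}
By (\ref{psi}), there is $K$ such that $\psi(s)\le Ks^3$ for all $s$. Take $\kappa>12K$, a single direction, and
\[
f=-1,\quad g=1,\quad q=1,\quad C^g(x)=\kappa x^2,\quad\Phi(x)=B-(1+b)x+x^2+\kappa x^3/3,
\]
with $B$ large. For every plan, $y(L)=\sum_is_i-1$ and $y(L)^3/3=\sum_i\int_{I_i}y^2d\tau-\int_{I_*}y^2d\tau$. Therefore
\begin{equation}\label{ex1}
\V(\sigma)=B+1+b+y(L)^2+\sum_i\left(\kappa\int_{I_i}y^2\,d\tau+c(s_i)-bs_i\right).
\end{equation}
Each term of the sum is positive, because $\int_{I_i}y^2d\tau\ge s_i^3/12$. For the empty plan, $y(L)^2=1$. So $\V(\sigma)>B+1+b$ for every plan. On the other hand, impulses of size $1/m$ at the moments $1/m,2/m,\dots,1$ give a cost of at most $B+1+b+\kappa/(3m^2)$.
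\end{proof}

\begin{remark}
The order $1/\varepsilon$ in Theorem \ref{T1}(a) cannot be improved. Take the data above with $\kappa=1$ and $b=0$, but with $c(s)=m^{-3}\II\{s>0\}$. Formula (\ref{ex1}) remains valid. Comparison with $m$ equal impulses shows that an optimal plan satisfies $(\sum_is_i-1)^2+\sum_is_i^3/12\le2m^{-2}$. For large $m$, its total size lies in $[1/2,2]$, and by H\"older's inequality it has $N\ge m/14$ impulses. At least half of them have $s_i\le4/N$, and thus $k(s_i)/s_i^2\ge1/(56^2m)$.
\end{remark}

\begin{proposition}\label{E2}
Suppose that $k(s)=o(s^2)$ as $s\downarrow0$, and let $\prec$ be any linear order on $\{1,2,\dots\}$. There is a solvable problem with $c_0=c$, satisfying Conditions \ref{C1} and \ref{C2}, in which every optimal plan contains distinct impulses $i_1,i_2,\dots$ such that $i_m$ precedes $i_{m'}$ if and only if $m\prec m'$.
\end{proposition}

\begin{proof}
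\textit{Directions.} The gaps of the middle-thirds Cantor set in $[1,2]$ are ordered like the rationals. So we can choose distinct gaps, with midpoints $\bar a_m$, such that $\bar a_m<\bar a_{m'}$ if and only if $m\prec m'$. Let $\bf A$ be the closure of $\{\bar a_m\}$. Take $1=\rho_0\ge\rho_1\ge\dots>0$, with $\rho_m$ at most half the length of the $m$th gap. The intervals $(\bar a_m-\rho_m,\bar a_m+\rho_m)$ are disjoint, and each contains only one point of $\bf A$.

\textit{Sizes.} We choose $r_m>0$ and $h_m\ge0$ such that $r_{m+1}\le r_m/2$, $h_m\to0$, and, for $0\le s\le4r_m$,
\begin{equation}\label{rm}
\psi(s)\le2^{-m}\rho_ms^2,\qquad\psi(s)\le\psi(r_m)+h_m(s-r_m)+\rho_m(s-r_m)^2.
\end{equation}
To do this, take $v>0$ so small that $\psi(s)\le2^{-m-6}\rho_ms^2$ on $[0,8v]$, and $4v\le r_{m-1}$ if $m>1$. Let $r_m$ maximize $\psi(s)-\rho_m(s-v)^2$ on $[0,8v]$. Then $\rho_m(r_m-v)^2\le\psi(r_m)-\psi(v)\le\rho_mv^2$. Since $\psi$ is nondecreasing, it follows that $v\le r_m\le2v$. Now (\ref{rm}) holds with $h_m:=2\rho_m(r_m-v)$. Put $h(\bar a_m):=h_m$, and $h:=0$ on the rest of $\bf A$. The function $h$ is continuous.

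\textit{The problem.} Let $K:=\sup_{s>0}\psi(s)/s^2<\infty$ and $\kappa:=19+16K$. Take $f=0$, $C^g=0$, $g(x,a)=a$, $\Phi(x)=(x-B)^2$ and
\[
q(x,a)=2a(B-x)+2\kappa\Big(x-\sum_mr_m\min\{a,\bar a_m\}\Big)+h(a)-b,
\]
with $B$ large. For a plan $\sigma$, let $a_{ij}$ be the direction of the earlier of the impulses $i$ and $j$, with $a_{ii}:=a_i$. Direct integration gives
\[
\V(\sigma)=B^2+\kappa\sum_{i,j}s_is_ja_{ij}-2\kappa\sum_{i,m}s_ir_m\min\{a_i,\bar a_m\}+\sum_i\left(h(a_i)s_i-\psi(s_i)\right).
\]
Here $a_{ij}\ge\min\{a_i,a_j\}$. Equality holds for all $i,j$ exactly when the directions are applied in nondecreasing order.

Let $\sigma^*$ apply the impulses $(r_m,\bar a_m)$ in the order of increasing $\bar a_m$. Put
\[
\mu:=\sum_is_i\delta_{a_i},\qquad\mu^*:=\sum_mr_m\delta_{\bar a_m},\qquad Z(u):=(\mu-\mu^*)((u,\infty)),\qquad\|Z\|^2:=\int_0^2Z(u)^2du,
\]
and write $\mu_a:=\mu(\{a\})$. We use the identity $\min\{a,a'\}=\int_0^2\II\{u<a\}\II\{u<a'\}\,du$ and the superadditivity of $\psi$. They give
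\begin{equation}\label{ex2}
\V(\sigma)-\V(\sigma^*)\ge\kappa\|Z\|^2-\sum_{a\in{\bf A}}R(a),
\end{equation}
where $R(a):=\psi(\mu_a)-\psi(r_m)-h_m(\mu_a-r_m)$ if $a=\bar a_m$, and $R(a):=\psi(\mu_a)$ otherwise. The inequality is strict unless the directions of $\sigma$ are in nondecreasing order.

\textit{Estimate of the sum.} First consider $a=\bar a_m$ with $\mu_a\le4r_m$. The function $Z$ is constant on $(a-\rho_m,a)$ and on $(a,a+\rho_m)$, and the two values differ by $\mu_a-r_m$. By (\ref{rm}),
\[
R(a)\le\rho_m(\mu_a-r_m)^2\le2\int_{a-\rho_m}^{a+\rho_m}Z^2du.
\]
These points contribute at most $2\|Z\|^2$ in total.

At every other point, $R(a)\le\psi(\mu_a)$. If $\mu_a>0$, define the level of such a point as the least $m\ge0$ with $\mu_a>4r_{m+1}$. A point of level $m$ is none of $\bar a_1,\dots,\bar a_m$. So a window $(u-\rho_m,u]$ that contains a point of level $m$ contains none of $\bar a_1,\dots,\bar a_m$. Its $\mu^*$-measure is then at most $2r_{m+1}$, which is less than half of its $\mu$-measure. Consequently, for all $u$,
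\[
(Z(u-\rho_m)-Z(u))^2\ge\frac14\sum_{a\ {\rm of\ level}\ m}\mu_a^2\,\II\{u-\rho_m<a\le u\}.
\]
Integration over $u\in[1,3]$ shows that the sum of $\mu_a^2$ over level $m$ is at most $16\|Z\|^2/\rho_m$. On level $0$, $\psi(\mu_a)\le K\mu_a^2$. On level $m\ge1$ we have $\mu_a\le4r_m$, so $\psi(\mu_a)\le2^{-m}\rho_m\mu_a^2$ by (\ref{rm}). Altogether, $\sum_aR(a)\le(18+16K)\|Z\|^2$.

Thus the right-hand side of (\ref{ex2}) is at least $\|Z\|^2$. Hence $\sigma^*$ is optimal. Every optimal plan has $\mu=\mu^*$ and applies its directions in nondecreasing order. It remains to take for $i_m$ any of its impulses with direction $\bar a_m$.
\end{proof}

Theorem \ref{T2} and the last two propositions give the classification announced in the introduction.

\begin{corollary}
Let $c:[0,\infty)\to[0,\infty)$ be concave with $c(0)=0$. Consider all problems (\ref{P}) with $c_0=c$ that satisfy Conditions \ref{C1} and \ref{C2}.
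\begin{itemize}
\item[(a)] Each of them has an optimal strategy if and only if $\limsup_{s\downarrow0}k(s)/s^3=\infty$.
\item[(b)] Each of them has an optimal strategy using only finite plans if and only if $\limsup_{s\downarrow0}k(s)/s^2>0$.
\end{itemize}
\end{corollary}

\section{Conclusion}\label{secC}

For the smooth problems considered here, a fixed cost is far more than is needed. A quadratic economy of scale already prevents optimal impulses from accumulating. Any economy of scale that is not of cubic or smaller order guarantees that the optimum is attained by impulses. Both thresholds are exact, and neither depends on the dimension or on the Lie brackets of the vector fields.

The setting is narrower than that of \cite{PZ1}. The state space is finite-dimensional, the horizon is finite, the impulses are shifts along vector fields, and the Slater condition is imposed. We have not treated infinite horizons, state constraints or exact terminal constraints.

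\appendix
\section{Proof of Lemma \ref{L2}}

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. Fix $\varepsilon>0$, and apply Gaussian elimination to $G+\varepsilon I$ in the order $1,\dots,N$. Since $0\preceq G$, the pivots have the form $\varepsilon+\rho_i$ with $\rho_i\ge0$. Define $D\times D$ matrices by
\[
P_0:=0,\qquad v_i:=\alpha_i-P_{i-1}\beta_i,\qquad P_i:=P_{i-1}+\frac{v_iv_i^\top}{\varepsilon+\rho_i},\qquad R_i:=(I+P_i)^{-1}.
\]
After $i-1$ steps of the elimination, the remaining matrix has the entries
\[
\varepsilon\II\{j=m\}+\ip{\alpha_j-P_{i-1}\beta_j}{\beta_m},\qquad i\le j\le m.
\]
Indeed, this is true for $i=1$, and the $i$th step subtracts $\ip{v_i}{\beta_j}\ip{v_i}{\beta_m}/(\varepsilon+\rho_i)$. In particular, $\rho_i=\ip{v_i}{\beta_i}$. Note also that $0\preceq R_N\preceq\dots\preceq R_0=I$.

(a) Let $e_i:=R_{i-1}v_i$. As $R_{i-1}P_{i-1}=I-R_{i-1}$, we have $e_i=R_{i-1}\gamma_i-\beta_i$. Therefore
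\[
\rho_i\le\chi_i:=\rho_i+\ip{v_i}{R_{i-1}v_i}=\ip{v_i}{R_{i-1}\gamma_i}=\ip{e_i}{\gamma_i}\le\Gamma|e_i|.
\]
The Sherman--Morrison formula gives $R_{i-1}-R_i=e_ie_i^\top/(\varepsilon+\chi_i)$. The function $t^2/(\varepsilon+t)$ increases for $t\ge0$, so
\[
\tr(R_{i-1}-R_i)\ge\frac{\chi_i^2}{\Gamma^2(\varepsilon+\chi_i)}\ge\frac{\rho_i^2}{\Gamma^2(\varepsilon+\rho_i)}.
\]
The left-hand sides sum to at most $D$. Using $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$, and then the Cauchy--Schwarz inequality, we get
\[
\log\det(I+G/\varepsilon)=\sum_i\log(1+\rho_i/\varepsilon)\le\left(\frac N\varepsilon\sum_i\frac{\rho_i^2}{\varepsilon+\rho_i}\right)^{1/2}\le\Gamma\sqrt{DN/\varepsilon}.
\]

(b) From the recursion,
\[
R_i\gamma_i-\beta_i=R_i(\alpha_i-P_i\beta_i)=\frac{\varepsilon}{\varepsilon+\rho_i}R_iv_i.
\]
Since $R_iv_iv_i^\top R_i/(\varepsilon+\rho_i)\preceq R_iP_iR_i\preceq I$, we have $|R_iv_i|^2\le\varepsilon+\rho_i$. Hence $|R_i\gamma_i-\beta_i|\le\sqrt\varepsilon$. Let $\varepsilon\to0$ along a sequence for which all the $R_i$ converge, and keep the same notation for the limits. Then $0\preceq R_N\preceq\dots\preceq R_1\preceq I$ and $\beta_i=R_i\gamma_i$. So, for all $i$ and $j$,
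\[
G_{ij}=\ip{\gamma_i}{R_{\max\{i,j\}}\gamma_j}-\ip{\beta_i}{\beta_j}.
\]
With $R_{N+1}:=0$ and $Z_m:=\sum_{i\le m}\xi_i\gamma_i$, this yields
\[
\ip\xi{G\xi}=\sum_{m=1}^N\ip{Z_m}{(R_m-R_{m+1})Z_m}-\Big|\sum_i\xi_i\beta_i\Big|^2.
\]
The assertion follows with $\theta_m:=\tr(R_m-R_{m+1})$. \hfill$\Box$

\end{document}
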